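# A birthday proof of the smoothed width bound for time-uniform CDF bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Mineiro and Howard constructed time-uniform confidence bands for the averaged conditional CDF of an arbitrarily dependent sequence. Their main theorem says that the width adapts to unknown smoothness. We prove it, with an explicit constant and no hidden logarithms, from one union bound. Smooth observations are well separated, so at logarithmic depth each dyadic cell holds at most one of them, and discretization costs a single count. The proof uses no concentration inequality. We also give a computable band whose coverage needs only Markov's inequality, and we extend the argument to importance weights.

## 1 Introduction

Why should a band that is valid for every process be narrow for a smooth one? Mineiro and Howard (2023), hereafter MH, answer by bounding the *true* mass of a dyadic cell and balancing it against a confidence radius. The band, however, pays for the *empirical* mass of the cell. Passing from one to the other uses a boundary-crossing guarantee, which in turn rests on a Bernoulli martingale, a concavity step, the Kearns–Saul inequality, a normal mixture and Ville's inequality.

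We bound the empirical mass directly, by the birthday argument that Rakhlin, Sridharan and Tewari (2011) used to learn thresholds against smoothed adversaries. That whole chain of results then drops out of the width theorem, and so does the balancing. Table 1 compares the approaches, and Section 4 gives further credits.

**Contributions**

1. In Section 3.1 we prove the main theorem of MH (their Theorem 3.3) for their own grid, error budget and boundary. The complete proof is the three short steps of Appendix B.
2. Their boundary contains the unknown CDF value. In Section 3.2 we treat two computable versions, one of them with a self-contained coverage proof and a smaller variance factor.
3. In Section 3.3 we apply the same argument to importance-weighted data.

| Reference | Band | Width controlled by | Results imported |
|---|---|---|---|
| MH | dyadic | true cell mass, balanced against the radius | Kearns–Saul, normal mixture, Ville |
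| Hultberg et al. (2026) | search tree | search depth | Hoeffding, Ville, height of random search trees |
| this paper | dyadic | one observation per cell | union bound (and Markov, for coverage) |

*Table 1: Routes to a width guarantee.*

## 2 Problem Setting

Let $(X_t)_{t\ge1}$ be real valued and adapted to $(\mathcal F_t)_{t\ge 0}$. Let $G_s$ be a regular conditional CDF of $X_s$ given $\mathcal F_{s-1}$, and put
$$F_t(v)=\frac1t\sum_{s\le t}G_s(v),\qquad N_t(v)=\sum_{s\le t}1_{X_s\le v}.$$
Fix $\alpha\in(0,1/2]$. A band $[L_t,U_t]$ is *valid* if
$$\mathbb P\big(\forall t,\ \forall v:\ L_t(v)\le F_t(v)\le U_t(v)\big)\ge1-2\alpha. \tag{1}$$
Following MH, we ask for validity under no assumptions, and for small width under smoothness.

**Additional Notation.** Write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. For $p\in[0,1]$ let $p^*=\min(p,1-p)$ and
$$K(p)=\frac{p-1/2}{\log p-\log(1-p)},\qquad V_t(p)=\frac1t+K(p),$$
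with $K$ extended by continuity. By the mean value theorem, $2K(p)$ lies between $p$ and $1-p$. Hence $p^*/2\le K(p)\le1/2$.

## 3 Derivations

### 3.1 Bounds for the Unit Interval

**The dyadic band.** An *oracle* maps a count $n$ and an error level $\delta$ to an interval $[\Lambda_t(n;\delta),\Xi_t(n;\delta)]$ that contains $n/t$ and widens as $\delta$ decreases. For $v\in[0,1]$ and depth $d\ge1$, set
$$\rho_d^-=2^{-d}\lfloor2^dv\rfloor,\qquad \rho_d^+=2^{-d}\lceil2^dv\rceil,\qquad \delta_d=\alpha4^{-d}.$$
The band of MH is
$$L_t(v)=0\vee\sup_d\Lambda_t\big(N_t(\rho_d^-);\delta_d\big),\qquad U_t(v)=1\wedge\inf_d\Xi_t\big(N_t(\rho_d^+);\delta_d\big). \tag{2}$$
It equals $[0,U_t(0)]$ for $v<0$ and $[L_t(1),1]$ for $v>1$.

Their Algorithms 1 and 2 stop once $(v,\rho_d^+]$, respectively $[\rho_d^-,v)$, holds no observation. This happens at a finite depth. After that the count is constant and $\delta_d$ decreases, so the algorithms return (2). The one exception is the lower bound at a dyadic $v$ that equals an observation. There, stopping can only widen the band, and under smoothness such an observation has probability zero.

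**Theorem 3.1 (coverage, after MH).** *Suppose that for each fixed $\rho$ and $\delta$,*
$$\mathbb P\big(\exists t:\ F_t(\rho)\notin[\Lambda_t(N_t(\rho);\delta),\,\Xi_t(N_t(\rho);\delta)]\big)\le2\delta. \tag{3}$$
*Then (2) is valid. If all $X_s\in(0,1)$ almost surely, it fails with probability at most $\alpha$.*

*Proof.* See Appendix A. ∎

**The width guarantee.** The width theorem below does not use Theorem 3.1.

**Definition 3.2.** The process is *$(\xi_t)$-smooth* if, almost surely, each $F_t$ has a density supported on $[0,1]$ and bounded by $1/\xi_t$. The numbers $\xi_t\in(0,1]$ may be random. We write
$$\ell_t=\log\big(\xi_t^{-2}\alpha^{-1}t^{3/2}\big).$$

With their choice $\tau=1$, the boundary of MH gives the radius
$$m_t(p;\delta)=\sqrt{\frac{2V_t(p)}{t}\log\Big(1+\frac{\sqrt{tV_t(p)}}{2\delta}\Big)}.$$
Their statement and proof evaluate it at $p=q_t:=F_t(v)$, and we do the same here.

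**Theorem 3.3 (main theorem of MH).** *Let the process be $(\xi_t)$-smooth, and form (2) with the oracle $n/t\pm m_t(q_t;\delta)$. With probability at least $1-\alpha$, for all $t\ge 1$ and $v\in\mathbb R$,*
$$U_t(v)-L_t(v)\le\sqrt{\frac{V_t(q_t)}{t}}+7\sqrt{\frac{V_t(q_t)}{t}\log\big(\xi_t^{-2}\alpha^{-1}t^{3/2}\big)}. \tag{4}$$

*Proof.* See Appendix B. ∎

In place of the constant 7, MH have an $\tilde O$ that hides factors polylogarithmic in $V_t$. They leave the probability qualifier unstated, but it is necessary (Appendix C.3).

The idea is that the first $t$ observations are at least $\alpha\xi_t/t^4$ apart. A grid that fine is affordable, because its size enters the radius only through a logarithm. On that grid the counts on the two sides of $v$ differ by at most one.

### 3.2 Extensions

A band computed from data cannot use $q_t$. The separation argument does not depend on the oracle, so it applies equally to computable ones.

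**A square-root oracle.** Put $r=\sqrt{\log(2(t+1)^3/\delta)}$. Let $[\Lambda_t(n;\delta),\Xi_t(n;\delta)]$ be the interval of $p\in[0,1]$ satisfying
$$\big|\sqrt n-\sqrt{tp}\big|\le r,\qquad\big|\sqrt{t-n}-\sqrt{t(1-p)}\big|\le r. \tag{5}$$
Its endpoints have a closed form.

**Theorem 3.4.** *With oracle (5), the band (2) is valid for every adapted process. If the process is $(\xi_t)$-smooth, then with probability at least $1-2\alpha$, for all $t$ and $v$, the band contains $q_t$ and*
$$U_t(v)-L_t(v)\le16\sqrt{\frac{q_t^*\,\ell_t}{t}}+64\,\frac{\ell_t}{t}. \tag{6}$$

*Proof.* See Appendix C.1. ∎

Since $q_t^*\le2K(q_t)$, the first term is at most of the order of (4), and it is smaller in the tails. The second term is at most of that order when $\ell_t\le tV_t(q_t)$. If $\ell_t=O(\log(e+t))$, it fits within the $\tilde O$ of MH at every $v$, because $V\log(e+1/V)\ge\log(e+t)/t$ for $V\ge1/t$. No valid computable band can omit this term in general (Appendix C.3).

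**Inverting the original boundary.** One may instead let $\Lambda_t$ and $\Xi_t$ be the least and greatest $p\in[0,1]$ with $|p-n/t|\le m_t(p;\delta)$.

**Corollary 3.5.** *Let the process be $(\xi_t)$-smooth. With probability at least $1-2\alpha$, the inverted band satisfies (4) for all $t$ and $v$, with another absolute constant in place of 7 and with $q_t$ replaced by*
$$\tilde q_t=\min\{1/2,\ \max(q_t^*,\ell_t/t)\}.$$

*Proof.* See Appendix C.2. ∎

The replacement changes nothing when $q_t^*\ge\ell_t/t$. Without it, the claim for the inverted band is false at $q_t=0$ (Appendix C.3).

### 3.3 Importance-Weighted Variant

Let $W_s\ge0$ be adapted, with $\mathbb E_{s-1}W_s=1$. Redefine $G_s(v)=\mathbb E_{s-1}[W_s1_{X_s\le v}]$ and $N_t(v)=\sum_{s\le t}W_s1_{X_s\le v}$. Put
$$B_t=\frac1t\sum_{s\le t}(W_s-1),\qquad k_t=1+\Big\lfloor\sum_{s\le t}W_s^2\Big\rfloor,\qquad b_t(\delta)=\frac1t\sqrt{2k_t\log\frac{t(t+1)k_t(k_t+1)}{\delta}}.$$

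**Theorem 3.6.** *With $\Lambda_t=n/t-b_t(\delta)$ and $\Xi_t=n/t-B_t+b_t(\delta)$, the band (2) is valid. If the weighted CDFs $F_t$ are $(\xi_t)$-smooth, then with probability at least $1-\alpha$, for all $t$ and $v$,*
$$U_t(v)-L_t(v)\le|B_t|+O\Big(t^{-1}\sqrt{k_t(\ell_t+\log k_t)}\Big).$$

*Proof.* See Appendix D. ∎

This is a counterpart of the weighted theorem of MH, with a different oracle and no special functions. We do not claim the additional factor $K(q_t)$ that appears in their variance term.

## 4 Related Work

The estimand, the dyadic band, its coverage by a union bound and the statement of Theorem 3.3 are due to MH. Their boundary comes from Howard et al. (2021) and Kearns and Saul (1998).

The closest antecedent of our proof is Rakhlin, Sridharan and Tewari (2011). They discretize thresholds so finely that, with high probability, no two noisy inputs share a bin. Gupta and Roughgarden (2017) and Cohen-Addad and Kanade (2017) use the same spacing estimate for piecewise constant payoffs. Our version holds for all times at once and needs only a random bound on the *averaged* density. Our contribution is the observation that this estimate alone yields the width theorem.

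Square-root tail bounds for the binomial go back to Okamoto (1959), and the exponential estimate in Lemma C.1 to Freedman (1973). Appendix D uses a standard self-normalized estimate (see Fan, Grama and Liu, 2015), together with the complement trick that MH take from Waudby-Smith et al. (2022). Everything we use from these sources is proved below.

Hultberg, Zachariah and Ribeiro (2026) cover the same estimand with a different band, built from a supermartingale on a data-driven tree. Unlike (2), it is invariant under increasing transformations. Its width is expressed through search depth, which is logarithmic when the observations arrive in uniformly random order.

## 5 Discussion

Smoothness enters our proof only through the spacing of the sample. For any count-based oracle, uniformity in $v$ therefore costs one observation and a polynomial reduction in $\delta$. This includes the beta-binomial oracle that MH use in their experiments. We have not optimized constants. The depth chosen in the proof is only a witness, and the algorithm remains free to select a better one.

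## A Proof of Theorem 3.1

The intervals widen with depth, so it suffices to apply (3) to each dyadic point at the first depth where it occurs. The interior points cost $\sum_{d\ge1}2^{d-1}\cdot2\delta_d=\alpha$. The endpoints $0$ and $1$ cost $4\delta_1=\alpha$. If all $X_s\in(0,1)$ almost surely, the endpoints cost nothing, since $F_t=N_t/t$ there. Off these failure events, the monotonicity of $F_t$ gives coverage at every $v$. ∎

## B Proof of Theorem 3.3

**Step 1: the observations are separated.** Let $C_s>0$ be the Lipschitz constant of $G_s$. It is $\mathcal F_{s-1}$-measurable, being a supremum over pairs of rationals. For $t\ge s$, the increments of $G_s$ are at most those of $tF_t$, so $C_s\le t/\xi_t$.

Call $s$ a *collision* if $|X_s-X_j|<\alpha/(s^3C_s)$ for some $j<s$. Given $\mathcal F_{s-1}$, this requires $X_s$ to land in one of $s-1$ known intervals, each of probability at most $2\alpha/s^3$. Hence
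$$\mathbb P(\text{some collision})\le\sum_{s\ge2}\frac{2\alpha(s-1)}{s^3}\le\sum_{s\ge2}\frac{2\alpha}{s(s+1)}=\alpha. \tag{7}$$
Assume there is no collision. Then for every $t$, the points $X_1,\dots,X_t$ are at least $\alpha\xi_t/t^4$ apart.

**Step 2: one observation per cell.** Almost surely all $X_s\in(0,1)$, so $L_t(0)=0$ and $U_t(1)=1$. Outside $[0,1]$, the band and $F_t$ therefore equal their values at the nearer endpoint, and we may take $v\in[0,1]$.

Let $d$ be the first depth with $2^{-d}\le\alpha\xi_t/t^4$, and put $n^\pm=N_t(\rho_d^\pm)$. The cell $(\rho_d^-,\rho_d^+]$ holds at most one observation. Minimality of $d$ gives $\delta_d\ge\alpha^3\xi_t^2/(4t^8)$. Since $8\le\alpha^{-3}$, we obtain
$$0\le n^+-n^-\le1,\qquad\log(2t/\delta_d)\le6\ell_t. \tag{8}$$

**Step 3: substitute.** The argument of the logarithm in $m_t(p;\delta_d)$ is at most $2t/\delta_d$, because $tV_t(p)\le 1+t/2$. So for all $p$,
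$$m_t(p;\delta_d)\le\sqrt{12V_t(p)\ell_t/t}. \tag{9}$$
Keeping only depth $d$ in (2),
$$U_t(v)-L_t(v)\le\frac{n^+-n^-}{t}+2m_t(q_t;\delta_d)\le\frac1t+7\sqrt{\frac{V_t(q_t)\ell_t}{t}}.$$
Finally, $V_t(q_t)\ge1/t$ gives $1/t\le\sqrt{V_t(q_t)/t}$. ∎

## C Extensions

### C.1 Proof of Theorem 3.4

**Lemma C.1.** *Let $Y_s\in\{0,1\}$ be adapted, $N=\sum_{s\le t}Y_s$ and $A=\sum_{s\le t}\mathbb E_{s-1}Y_s$. For $r>0$,*
$$\mathbb P\big(|\sqrt N-\sqrt A|>r\big)\le2(t+1)e^{-r^2}.$$

*Proof.* For $x\ge0$, with $0^0=1$,
$$\mathbb E_{s-1}x^{Y_s}=1+(x-1)\mathbb E_{s-1}Y_s\le e^{(x-1)\mathbb E_{s-1}Y_s}.$$
So $Z=x^Ne^{(1-x)A}$ has mean at most one.

Split the event according to the value $k$ of $N$ and the sign of $\sqrt A-\sqrt k$. For one such piece put $a=\sqrt k\pm r$, with that sign. The piece is empty unless $a>0$, and in that case we take $x=\sqrt k/a$.

On the piece, $1-x$ and $A-a^2$ have the same sign, so $(1-x)A\ge a^2-a\sqrt k$. Also $x^k\ge e^{k-a\sqrt k}$, trivially if $k=0$ and by $\log x\ge1-1/x$ otherwise. Thus $Z\ge e^{(a-\sqrt k)^2}=e^{r^2}$. By Markov's inequality, each of the $2(t+1)$ pieces has probability at most $e^{-r^2}$. ∎

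**Coverage.** Apply the lemma to $1_{X_s\le\rho}$ and to $1_{X_s>\rho}$ at every $t$. The total error is at most $\sum_{t\ge1}2\delta/(t+1)^2\le2\delta$. This is (3), so Theorem 3.1 applies.

**Width.** Under smoothness, coverage fails with probability at most $\alpha$, and so does (8). Suppose both hold. Put $l=\Lambda_t(n^-;\delta_d)$ and $u=\Xi_t(n^+;\delta_d)$, so that
$$l\le L_t(v)\le q_t\le U_t(v)\le u.$$
At level $\delta_d$ we have $r^2\le\log(2t/\delta_d)+\log(8t^2)\le9\ell_t$. Also $\ell_t\ge\log 2$. By (5) and (8),
$$\max\big\{\sqrt u-\sqrt l,\ \sqrt{1-l}-\sqrt{1-u}\big\}\le\frac{2r+1}{\sqrt t}\le h:=8\sqrt{\ell_t/t}.$$
Hence $u-l\le(\sqrt l+h)^2-l\le2h\sqrt{q_t}+h^2$, and symmetrically $u-l\le2h\sqrt{1-q_t}+h^2$. Together these give (6). ∎

### C.2 Proof of Corollary 3.5

Work on the event used in C.1. The interval $[l,u]$ there contains $q_t$ and $n^\pm/t$, and its length is at most $2h$.

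Let $p^-$ and $p^+$ be the lower and upper bounds of the inverted oracle at depth $d$. By (9) and $V_t\le3/2$, they lie within $\sqrt{18\ell_t/t}$ of $n^-/t$ and $n^+/t$ respectively. So each $p\in\{p^-,p^+\}$ satisfies $|p-q_t|\le21\sqrt{\ell_t/t}$, which gives $p^*\le22\sqrt{\tilde q_t}$. If $p^*>0$, then
$$\log(1/\tilde q_t)\le2\log(22/p^*)\le11\log(1/p^*).$$

The function $K(p)\log(1/p^*)$ is continuous and positive on $(0,1)$, with limit $1/2$ at both ends. It therefore lies between two positive constants. Hence $K(p)\le CK(\tilde q_t)$ for an absolute constant $C$, and this also holds if $p^*=0$. Now apply (9) to
$$U_t(v)-L_t(v)\le\frac1t+m_t(p^-;\delta_d)+m_t(p^+;\delta_d).\qquad∎$$

### C.3 Why the qualifications are needed

**The probability qualifier.** Take i.i.d. uniform data and $v=1/3$, and fix $t$. Choose $D$ with $m_t(p;\delta_D)\ge1$ for all $p$. With positive probability, all $t$ observations fall in the depth-$D$ cell of $v$. The two counts are then $0$ and $t$ up to depth $D$, and the radius is at least one beyond it. So the band is $[0,1]$, although the right side of (4) tends to zero with $t$.

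**Clipping for the inverted band.** Take i.i.d. uniform data and $v=0$. Then $V_t(q_t)=1/t$, so the bound of MH is $\operatorname{polylog}(t)/t$ for fixed $\alpha$. But $K(t^{-2/3})$ has order $1/\log t$, so $p=t^{-2/3}$ satisfies $p\le m_t(p;\delta_1)$ for large $t$. The inverted band then has width at least $t^{-2/3}$.

**The additive term in (6).** Consider any valid band computed from the data, at $v=1/2$. Let $P_0$ and $P_1$ be the laws of $t$ i.i.d. uniform draws from $[1/2,1]$ and $[0,1]$ respectively. Since $P_0\le2^tP_1$, validity gives
$$P_0\big(U_t(v)<1/2\big)\le2^{t+1}\alpha,\qquad P_0\big(L_t(v)>0\big)\le2\alpha.$$
With $\alpha=4^{-t}$, the width is at least $1/2$ with $P_0$-probability tending to one. Yet under $P_0$ we have $q_t=0$ and $\xi_t=1/2$. The first term of (6) vanishes, and the right side of (4) tends to zero even with polylogarithmic factors.

## D Proof of Theorem 3.6

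**Coverage.** Let $Y_s$ be $W_s1_{X_s\le\rho}$ or $W_s1_{X_s>\rho}$, and put $S_t=\sum_{s\le t}(Y_s-\mathbb E_{s-1}Y_s)$. The inequalities $e^{y-y^2/2}\le1+y\le e^y$, for $y\ge0$, give
$$\mathbb E\exp\Big(\lambda S_t-\frac{\lambda^2}2\sum_{s\le t}Y_s^2\Big)\le1\qquad(\lambda\ge0).$$
For $z>0$, Markov's inequality with $\lambda=z/k$ yields $\mathbb P(S_t>z,\ k_t=k)\le e^{-z^2/(2k)}$. Summing over $t$ and $k$ gives $\mathbb P(\exists t:S_t>tb_t(\delta))\le\delta$. The two choices of $Y_s$ give the two sides of (3). The first claim of Theorem 3.1 uses only (3) and monotonicity in $\delta$, so the band is valid.

**Width.** Define collisions as in Appendix B, using the weighted $G_s$. The sum in (7) now bounds the expected total *weight* of the collisions. By Markov's inequality, that weight is below one with probability at least $1-\alpha$.

At the depth $d$ of Step 2, every observation in a cell except the earliest is a collision. So $n^+-n^-\le1+\max_{s\le t}W_s\le1+\sqrt{k_t}$, and for $v\in[0,1]$,
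$$U_t(v)-L_t(v)\le-B_t+\frac{1+\sqrt{k_t}}t+2b_t(\delta_d).$$
The bound on $\delta_d$ in (8) gives the stated rate. Almost surely every observation of positive weight lies in $(0,1)$, so $L_t(0)=0$ and $U_t(1)=1$. The bound therefore extends to all $v$. ∎
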